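\documentclass[12pt]{article}
\usepackage{geometry,amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathbf{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{Eigenvalue statistics of the shuffled Elliptic Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Elliptic Volatility Model $X=\Sigma Z$ after all its entries have been shuffled at random. The volatilities are i.i.d.\ with a power-law tail of exponent $\alpha$, the noise is i.i.d.\ with all moments finite, the dimensions are proportional, and we normalise by the sample variance. The limiting spectral distribution is Marchenko--Pastur for $\alpha\ge2$ and is random for $\alpha<2$. For $\alpha>2$ the largest eigenvalue converges to the Marchenko--Pastur edge. Its fluctuations are Tracy--Widom for $\alpha>3$, positive stable for $2<\alpha<3$, and an independent sum of the two for $\alpha=3$, the exponent of stock returns. For Gaussian noise we also find its limit law for every $\alpha\le2$.
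\end{abstract}

\section{Introduction}

The spectrum of a large sample covariance matrix is usually judged against a null model. The simplest null model is made from the data, by permuting the entries of the data matrix at random. This keeps the histogram of the entries and is meant to destroy everything else, so one expects the spectrum of a matrix with i.i.d.\ entries. In this paper we test that expectation on returns that share a heavy-tailed volatility.

Maltsev and Malysheva \cite{MM} study the Elliptic Volatility Model $X_{ts}=\sigma_tZ_{ts}$, where $\sigma_t$ has tail exponent $\alpha$. They compute its limiting spectral density for Student(3) volatility, in line with the cubic law $\alpha\approx3$ of stock returns \cite{GGPS}. They also prove that its largest eigenvalue diverges and is asymptotically Fr\'echet for $0<\alpha<4$, $\alpha\ne2$. As a control, they shuffle the entries and observe numerically that the eigenvalue histogram becomes Marchenko--Pastur. We ask what the spectrum of this control really is.

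\begin{definition}\label{d:model}
Let $\sigma_t$ be i.i.d.\ real random variables with $\Prob(|\sigma_t|>x)\sim c_0x^{-\alpha}$, where $c_0,\alpha>0$. Let $Z_{ts}$ be i.i.d.\ copies of a real variable $Z$, independent of the $\sigma_t$, with mean $0$, variance $1$ and all moments finite. Put $\mu_4=\Exp Z^4$ and $X=(\sigma_tZ_{ts})_{t\le T,s\le S}$. Let $\pi$ be an independent uniform permutation of the $TS$ cells $e=(t,s)$, and $X^\pi_e=X_{\pi(e)}$. The \textbf{shuffled ensemble} is
\[
A=\frac{(X^\pi)^*X^\pi}{T\hat v},\qquad \hat v=\frac1{TS}\sum_eX_e^2,
\]
where $T,S\to\infty$ and $T/S\to y\in(0,\infty)$.
\end{definition}

A matrix of independent copies of $\sigma_1Z$ contains $TS$ volatilities. The matrix $X^\pi$ has the same marginals but contains only $T$ volatilities, each used $S$ times. This difference is visible in the spectrum.

Our first result, Theorem \ref{t:bulk}, concerns the empirical spectral measure. Classical limits for exchangeable entries under moment conditions go back to Chatterjee \cite{Ch06} and Adamczak \cite{Ad}, so the Marchenko--Pastur limit for $\alpha\ge2$ is expected. For $\alpha<2$, an i.i.d.\ matrix has a deterministic limit after deterministic scaling \cite{BDG}. We show that the limit for $A$ is random. Given the volatilities, it is of the type known for sparse matrices and matrices with exploding moments \cite{BL,BC}.

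Our main result, Theorem \ref{t:max}, concerns the largest eigenvalue. For $2<\alpha<4$ it diverges both in the unshuffled model and in the i.i.d.\ model \cite{ABP}. After shuffling it converges to the Marchenko--Pastur edge. The lost outliers still move this edge, by an amount proportional to the sum of their squares, and the displacement reaches the Tracy--Widom scale exactly at $\alpha=3$. For Gaussian noise, outliers return at $\alpha=2$. There we obtain a deformed Fr\'echet law, of the kind found for i.i.d.\ entries at exponent $4$ by Diaconu \cite{Di} and Han \cite{Han}.

The Tracy--Widom law is known for i.i.d.\ entries under a sharp tail condition \cite{DY}, for independently permuted ranks \cite{Bao}, and for independent columns with concentrated quadratic forms \cite{CL}. Dobriban \cite{Do} gives a first-order analysis of permutation methods. Closest to our case $\alpha>2$ is the theory of sparse matrices with independent entries \cite{LS,HLS,HY}. For covariance matrices with sparsity parameter $q$, Hwang, Lee and Schnelli \cite{HLS} prove the Tracy--Widom law around a shifted edge when $q\ge T^{1/6+c}$. For $q\ge T^c$ they locate the largest eigenvalue up to about $q^{-4}+T^{-2/3}$. Even if our volatilities were redrawn with replacement, $q$ would be at most $T^{1/2-1/\alpha+o(1)}$. Their first result would then need $\alpha>3$, and the error in the second would be as large as our stable term.

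To reach $2<\alpha\le3$ we prove Theorem \ref{t:array}, which allows any deterministic array of polynomially small weights. We compare a soft maximum of the eigenvalues along a path of shuffled matrices, without using eigenvalue rigidity. The use of a soft maximum in Lindeberg's method is familiar from spin glasses, and following the edge along an interpolation is the idea of \cite{LS}.

Section \ref{s:bulk} treats the limiting spectrum and Section \ref{s:max} the maximal eigenvalue. Section \ref{s:data} describes repeated shuffles of one data set. The Appendix contains the quoted results and a resolvent estimate.

\section{Spectral properties of the shuffled matrix}\label{s:bulk}

A \emph{line} is a row $t$ or a column $s$, and $N=T+S$. For a $T\times S$ matrix $Y$ we write
\[
H=H(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad R(z)=(z-H)^{-1}.
\]
These matrices are indexed by lines, and a superscript $(i)$ means that line $i$ is deleted. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. ``With high probability'' means with probability tending to $1$.

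Let $p_t=\sigma_t^2/\sum_j\sigma_j^2$, numbered so that $p_1\ge p_2\ge\cdots$. Put $Y=X^\pi/(\sum_j\sigma_j^2)^{1/2}$. The \emph{label} of a cell $e$ is the row of $\pi(e)$. Given the volatilities and $\pi$, the entries of $Y$ are independent, and those with label $j$ have variance $p_j$. Moreover,
\begin{equation}\label{e:norm}
A=\frac{Y^*Y}{\hat u},\qquad \hat u=\frac1S\sum_{t,s}p_tZ_{ts}^2,\qquad \Exp[(\hat u-1)^2\mid\sigma]\le\frac{\mu_4}S\sum_tp_t^2 .
\end{equation}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $\alpha<2$ let $P_j=\Gamma_j^{-2/\alpha}/\sum_k\Gamma_k^{-2/\alpha}$, a Poisson--Dirichlet sequence.

\begin{theorem}\label{t:bulk}
Put $\psi(u)=u$ if $\alpha\ge2$, and $\psi(u)=\sum_j\Exp[1-e^{-uP_jZ^2}]$ if $\alpha<2$. In this statement expectations are taken with $(P_j)$ frozen. For $\kappa>\max(1,y^{-1/2})$ the equations
\begin{equation}\label{e:rde}
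\Exp e^{-u/h}=e^{-u\kappa-\Exp\psi(ug)},\qquad \Exp e^{-u/g}=e^{-u\kappa-\Exp\psi(uh)/y}\qquad(u>0)
\end{equation}
determine unique laws for $g,h\in(0,1/\kappa]$. The empirical spectral measure of $A$ converges in distribution to the probability measure $\nu$ with $\int\kappa(\kappa^2+x)^{-1}d\nu(x)=\Exp h$.

For $\alpha\ge2$, $\nu$ is the Marchenko--Pastur law with ratio $1/y$. For $\alpha<2$,
\begin{equation}\label{e:m2}
\int x^2\,d\nu(x)=1+\frac1y+\mu_4\sum_jP_j^2 ,
\end{equation}
so $\nu$ is not deterministic and almost surely differs from that law.
\end{theorem}

\begin{proof}
By \eqref{e:norm} we may consider $Y^*Y$. By Lemma \ref{l:shares} and Skorokhod's representation we may take the volatilities deterministic, with $p\to P$ in $\ell^1$ if $\alpha<2$, and $p_1\to0$ otherwise. In both cases the $1$-Lipschitz functions $\psi_T(u)=\sum_j\Exp[1-e^{-up_jZ^2}]$ converge to $\psi$ locally uniformly.

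\emph{Uniqueness.} For $\alpha<2$ let $\Pi$ be the sum of the laws of the $P_jZ^2$, restricted to $(0,\infty)$. Then $\int x\,d\Pi=1$, and \eqref{e:rde} says that
\begin{equation}\label{e:rde2}
h\overset d=\Big(\kappa+\sum_ix_ig_i\Big)^{-1},\qquad g\overset d=\Big(\kappa+\sum_ix_i'h_i\Big)^{-1}.
\end{equation}
Here $(x_i)$ and $(x_i')$ are Poisson processes of intensities $\Pi$ and $\Pi/y$, and $g_i,h_i$ are independent copies of $g,h$. For $\alpha\ge2$ the two sums are replaced by $\Exp g$ and $\Exp h/y$, which gives the Marchenko--Pastur equation. In either case the right-hand sides contract the Wasserstein-$1$ distance by the factor $\kappa^{-2}\max(1,1/y)<1$.

\emph{Independent labels.} Let $Y'$ be built from i.i.d.\ uniform labels and i.i.d.\ noise, and suppose label $j$ occurs $n_j$ times. For each $j$ choose $(n_j-S)_+$ of its cells at random. Distribute the missing labels over the chosen cells at random, keeping the noise. The new labels are exchangeable and each occurs $S$ times, so the new matrix has the law of $Y$. In this coupling
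\[
\Exp\|Y-Y'\|_F^2\le2\sum_jp_j\Exp|n_j-S|\le2\sqrt S .
\]

\emph{Convergence.} Let $Q=\kappa(\kappa^2+H(Y')^2)^{-1}$, so that the resolvent of $H(Y')$ at $\iu\kappa$ has diagonal entries $-\iu Q_{ii}$. If $\mathbf x$ is column $s$ of $Y'$, Schur's formula gives $1/Q_{ss}=\kappa+\mathbf x^*Q^{(s)}\mathbf x$. The off-diagonal part of this quadratic form has second moment at most $2/(T\kappa^2)$.

Deleting a column changes the row block of $Q$ by a semidefinite matrix of rank one, so $\sum_t|Q_{tt}-Q^{(s)}_{tt}|\le1/\kappa$. By the Efron--Stein inequality, the average over $t$ of a Lipschitz function of $Q_{tt}$ has variance $O(1/T)$. Hence
\[
\Exp e^{-u/Q_{ss}}=e^{-u\kappa}\,\Exp\prod_t\Big(1-\frac{\psi_T(uQ^{(s)}_{tt})}T\Big)+o(1)=e^{-u\kappa-\Exp\psi(uQ_{tt})}+o(1).
\]
The same argument applies to rows, with the factor $1/y$. Every subsequential limit of the laws of $Q_{tt}$ and $Q_{ss}$ therefore solves \eqref{e:rde}; letting $u\to0$ excludes an atom at $0$. Thus the empirical distributions of $(Q_{tt})$ and $(Q_{ss})$ converge in probability to the laws of $g$ and $h$.

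The resolvent identity and the coupling transfer this conclusion to $Y$. The average of $Q_{ss}$ is the integral of $\kappa/(\kappa^2+x)$ against the spectral measure. These measures are tight, since their means are $\hat u$. Convergence to $\nu$ follows.

\emph{The second moment.} Let $\alpha<2$ and $\kappa\to\infty$. By \eqref{e:rde2} and dominated convergence, $\Exp\kappa g=1-y^{-1}\kappa^{-2}+o(\kappa^{-2})$, and then
\[
\Exp\kappa h=1-\kappa^{-2}+\kappa^{-4}\Big(\frac1y+\Exp\big(\textstyle\sum_ix_i\big)^2\Big)+o(\kappa^{-4}).
\]
The left side is $\int(1+x/\kappa^2)^{-1}d\nu$, and $\Exp(\sum_ix_i)^2=1+\mu_4\sum_jP_j^2$. Monotone convergence gives \eqref{e:m2}. Finally, $\sum_jP_j^2$ lies in $(0,1)$ and has essential supremum $1$, so it is not constant.
\end{proof}

\section{Statistics of the maximal eigenvalue}\label{s:max}

Let $\mathrm{TW}$ be a real Tracy--Widom variable, with distribution function $F_{\rm TW}$. Put
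\[
\theta=\sqrt{S/T},\quad E_+=1+\theta,\quad \gamma_T=E_+^{4/3}\theta^{-1/3}T^{-2/3},\quad L(x)=(1+x)\Big(1+\frac1{yx}\Big).
\]
For $2<\alpha<4$ define the positive $\alpha/4$-stable variable
\[
\Lambda_\alpha=\frac{c_0^{4/\alpha}}{(\Exp\sigma_1^2)^2}\sum_j\Gamma_j^{-4/\alpha}.
\]

\begin{theorem}\label{t:max}
For $A$ as in Definition \ref{d:model}, the following limits hold in distribution.
\begin{enumerate}
\item[(i)] If $\alpha>3$, then $(\lambda_{\max}[A]-E_+^2)/\gamma_T\to\mathrm{TW}$.
\item[(ii)] If $\alpha=3$, then $(\lambda_{\max}[A]-E_+^2)/\gamma_T\to\mathrm{TW}+\mu_4(1+\sqrt y)^{2/3}\Lambda_3$, and the two terms are independent.
\item[(iii)] If $2<\alpha<3$, then $T^{2-4/\alpha}(\lambda_{\max}[A]-E_+^2)\to\mu_4\,y^{-1/2}(1+\sqrt y)^2\Lambda_\alpha$.
\item[(iv)] If $\alpha=2$ and $Z$ is Gaussian, then $\lambda_{\max}[A]\to L(\max(2/\Gamma_1,\,y^{-1/2}))$.
\item[(v)] If $\alpha<2$ and $Z$ is Gaussian, then $\lambda_{\max}[A]/(2\log T)\to P_1$.
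\end{enumerate}
\end{theorem}

\begin{remark}
The function $L$ is the outlier map for additive perturbations of rectangular matrices \cite{BN}. Its minimum $L(y^{-1/2})$ is the Marchenko--Pastur edge, where the limit in (iv) has an atom of mass $e^{-2\sqrt y}$. The constant $2$ in (iv) and (v) comes from the Gaussian tail. We do not treat other noise in these two cases.
\end{remark}

For $\alpha\le2$ the largest entry decides the answer, and the task is to show that clusters of large entries do no better. For $\alpha>2$ all entries are small, and we follow their collective effect on the edge.

\subsection{Proof of Theorem \ref{t:max} for $0<\alpha\le2$}

Let $Z$ be Gaussian. As before we study $\|Y\|^2$ and take $p$ deterministic, with the limits of Lemma \ref{l:shares}. Fix an integer $J$ and $0<\delta<1$. Write $Y=Y_1+Y_2+Y_3$, where $Y_1$ holds the entries with labels $j\le J$. If $\alpha=2$, then $Y_3$ holds the labels with $p_j\le\log^{-10}T$; otherwise $Y_3=0$. The matrix $Y_2$ holds the remaining labels, whose total share we call $\bar p$. The splitting of $Y_1$ below is in the spirit of \cite{GN}.

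\begin{lemma}\label{l:clusters}
There are a set of lines $\mathcal J$ and a decomposition $Y_1=B+B'$, determined by the cells with labels $j\le J$, such that $H(B)$ vanishes outside $\mathcal J\times\mathcal J$ and, with high probability, $|\mathcal J|=o(T)$,
\[
\|B\|^2\le(2+2\delta)p_1\log T,\quad \|B'\|^2\le2\delta p_1\log T,\quad \|Y_2\|^2\le C(p_{J+1}\log T+\bar p).
\]
Here $C$ depends only on $y$.
\end{lemma}

\begin{proof}
The last bound follows from Lemma \ref{l:quoted}(a), which bounds the sum of the variances in each line, and Lemma \ref{l:quoted}(b).

View cells as edges between lines. Put $u=1/(2+\delta)$, and choose a constant $K$ with $4N(J/T)\Exp[e^{uZ^2};|Z|>K]\le1/2$. Let $\mathcal G$ be the graph of the cells of $Y_1$ whose noise exceeds $K$ in modulus. Let $w(i)$ be the sum of the squared noise over the component of line $i$ in $\mathcal G$.

Any $k$ given cells all have labels at most $J$ with probability at most $(J/T)^k$. By depth-first search, at most $(4N)^k$ connected sets of $k$ edges contain $i$. Hence $\Prob(w(i)>x)\le e^{-ux}\sum_{k\ge1}2^{-k}=e^{-ux}$. With high probability, therefore, $\max_iw(i)\le(2+2\delta)\log T$, and $\mathcal J=\{i:w(i)>\delta\log T\}$ has size $o(T)$.

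Let $B$ hold the entries on the components inside $\mathcal J$. Bounding each component by its Frobenius norm gives the estimate for $B$. In the same way, the other components have norm at most $\sqrt{\delta p_1\log T}$. The remaining entries of $Y_1$ are at most $K\sqrt{p_1}$ in modulus and lie on a uniform set of $JS$ cells. With high probability this set can be coupled inside $G(N,2J/T)$. By Lemma \ref{l:quoted}(d) these entries form a matrix of norm $o(\sqrt{p_1\log T})$.
\end{proof}

The largest squared entry with label $1$ is $(2+o_\Prob(1))p_1\log T$, and it bounds $\|Y\|^2$ from below. Letting $J\to\infty$ and $\delta\to0$ in Lemma \ref{l:clusters} proves (v).

\begin{proof}[Proof of (iv)]
Put $\xi=2/\Gamma_1=\lim2p_1\log T$.

\emph{Upper bound.} Fix $x>(1+\delta)\xi$ and put $z=\sqrt{L(x)}$, $g_1=(1+\frac1{yx})/z$ and $g_2=(1+\frac1x)/z$. Then
\begin{equation}\label{e:g}
g_1g_2=\frac1x,\qquad \frac1{g_1}+\frac{g_2}y=\frac1{g_2}+g_1=z .
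\end{equation}
Let $G=\diag(g_1I_T,g_2I_S)$, and let $I_{\mathcal J}$ be the coordinate projection onto $\mathcal J$. With high probability $\|G^{1/2}H(B)G^{1/2}\|=\|B\|/\sqrt x\le r$ for a constant $r<1$. Hence the bounded diagonal matrix $M=G(I-rI_{\mathcal J})^{-1}$ satisfies $H(B)+M^{-1}\le G^{-1}$.

Given the cells of $Y_1$ and their entries, the other labels are uniformly permuted over the remaining cells. Apply Lemma \ref{l:quoted}(a) with $\beta=\log^{-10}T$. With high probability, the variances of $Y_3$ sum to at most $1/y+o(1)$ in every row and $1+o(1)$ in every column, and in every line the positions indexed by $\mathcal J$ contribute $o(1)$. Taking the expectation over the noise of $Y_3$ and using \eqref{e:g}, we get
\[
H(B)+M^{-1}+\Exp[H(Y_3)MH(Y_3)]\le(z+o(1))I .
\]
We may truncate this noise at $\log T$, which bounds the entries of $Y_3$ by $\log^{-4}T$. Lemma \ref{l:quoted}(c) then gives $\|B+Y_3\|\le z+o(1)$ with high probability. Since $\bar p\to0$, Lemma \ref{l:clusters} gives $\|B'+Y_2\|\le\sqrt{\delta\xi}+C\Gamma_{J+1}^{-1/2}+o(1)$. Now let $J\to\infty$ and $\delta\to0$, and minimise $L(x)$ over $x>\xi$.

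\emph{Lower bound.} If $\xi\le y^{-1/2}$, use Theorem \ref{t:bulk}. Otherwise let $e=(t,s)$ be the cell of the largest entry, in modulus, with label $1$. Let $Y^0$ be $Y$ with this entry set to zero. Exchange the contents of $e$ and of an independent uniform cell $e'$ in $Y^0$, and call the result $\hat Y$.

Given $X$, the map $(\pi,e')\mapsto(\pi\circ(e\,e'),e)$ is a bijection. So $e$ is uniform and independent of $\hat Y$. Also $\|\hat Y-Y^0\|\le2|Y_{e'}|\to0$ in probability, and $\|\hat Y-Y\|_F=O_\Prob(1)$. Thus, by the proof of Theorem \ref{t:bulk}, the $tt$ and $ss$ entries of the resolvent of $H(Y^0)$ at $\iu\kappa$ converge in probability to constants $G_1(\iu\kappa)$ and $G_2(\iu\kappa)$. The $ts$ entry tends to $0$, because the resolvent of $H(\hat Y)$ has squared Frobenius norm $O(T)$. Restoring the entry $Y_e$, whose square tends to $\xi$, gives
\[
R_{ss}(\iu\kappa)\to\frac{G_2}{1-\xi G_1G_2}(\iu\kappa)\quad\text{in probability, for all large }\kappa .
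\]
The functions $G_1,G_2$ are the Cauchy transforms of the two symmetrised Marchenko--Pastur singular value laws. At $\sqrt{L(x)}$ with $x>y^{-1/2}$ they equal $g_1,g_2$ from \eqref{e:g}, since this is the solution that vanishes at infinity. So the limit has a pole at $\sqrt{L(\xi)}$. If $\|Y\|\le z_0<\sqrt{L(\xi)}$ held with non-vanishing probability, Montel's theorem would make the limit analytic outside $[-z_0,z_0]$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t:max} for $\alpha>2$}

We prove a more general statement, with $Z$, $\pi$, $T$ and $S$ as in Definition \ref{d:model}.

\begin{theorem}\label{t:array}
Fix $0<\eps\le1/2$. Let $(a_e)$ be a deterministic real array with $\sum_ea_e^2=S$ and $\max_ea_e^2\le T^{-\eps}$, and let $Y_e=a_{\pi(e)}Z_{\pi(e)}$. Put
\[
V=\frac1S\sum_e\Big(a_e^2-\frac1T\Big)^2,\quad \Delta=\mu_4\Big(1+\frac1\theta\Big)^{2/3}T^{2/3}V,\quad \tau=\frac{\|Y\|^2-E_+^2}{\gamma_T}.
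\]
Then, uniformly in $x$ and in the array,
\[
F_{\rm TW}(x-T^{-\eps/25}\Delta)-o(1)\le\Prob(\tau-\Delta\le x)\le F_{\rm TW}(x+T^{-\eps/25}\Delta)+o(1).
\]
\end{theorem}

\begin{remark}
The edge $E_+^2$ moves by the relative amount $\mu_4V/\theta$. This is the analogue of the fourth cumulant shift of \cite{LS,HLS}. Formula (2.29) in the arXiv version of \cite{HLS} has $\theta$ where we have $1/\theta$. Our coefficient is invariant under transposing the matrix, as it must be.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:max}(i)--(iii)]
Condition on the volatilities and take $a_{ts}=\sigma_t/(\sum_j\sigma_j^2)^{1/2}$, so that $V=\sum_tp_t^2-1/T$. By Lemma \ref{l:shares} the hypothesis holds with high probability if $\eps<1-2/\alpha$. By \eqref{e:norm}, $(\hat u-1)/\gamma_T=O_\Prob(T^{-1/6}\sqrt{1+\Delta})$, which is negligible.

If $\alpha>3$, then $\Delta\to0$ in probability. If $\alpha=3$, then $\Delta\to\mu_4(1+\sqrt y)^{2/3}\Lambda_3$ in distribution, while the conditional law of $\tau-\Delta$ tends to that of $\mathrm{TW}$. This gives (ii), including the independence. If $\alpha<3$, then $\Delta\to\infty$ and $\tau/\Delta\to1$ in probability, and (iii) follows from $\gamma_T\Delta=\mu_4VE_+^2/\theta$.
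\end{proof}

We turn to Theorem \ref{t:array}. Call $Y$ \emph{admissible} if $Y_e=a_{\pi(e)}\zeta_e$, where $a$ is any array as in the theorem and the $\zeta_e$ are centred, independent of each other and of $\pi$, with $|\zeta_e|\overset d=|Z|$. Put $b_e=a_{\pi(e)}^2$.

We write $\Xi\prec\Xi'$, or $\Xi=O_\prec(\Xi')$, if $\Prob(|\Xi|>T^c\Xi')\le T^{-C}$ for all $c,C>0$ and large $T$, uniformly in all indices and admissible laws. A \emph{neighbour} of $Y$ is a matrix that differs from it in at most four cells, by at most $T^{-\eps/3}$ in each. Note that $Y_e\prec T^{-\eps/2}$. Put
\[
D=\diag(I_T,\theta^{-1}I_S),\quad \phi=T^{-\eps/12},\quad \eta=T^{-\eps/24}(T^{-2/3}+V),\quad \omega=\frac1{T\eta}.
\]
Here $V$ refers to the array of the theorem, and $\eta$ stays fixed when other admissible matrices are used. Since $V\le T^{-\eps}$,
\begin{equation}\label{e:scales}
T^{-3/4}\le\eta\le2T^{-\eps},\qquad \omega\le\phi,\qquad (TV+1)\phi\omega\le2T^{-\eps/24}.
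\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\mathbf w_1,\mathbf w_2,\dots$ be the eigenvalues and unit eigenvectors of $H$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:local}
Let $T^{-3/4}\le\ell\le T^{-\eps/6}$. Simultaneously for all neighbours of an admissible matrix,
\[
|\lambda_1-E_+|\prec T^{-\eps/6},\qquad \max_{\lambda_j\ge1/2}\|\mathbf w_j\|_\infty^2\prec\frac1T,\qquad \max_{i,k}|R_{ik}(\lambda_1+\iu\ell)-D_{ik}|\prec\phi .
\]
\end{lemma}

Fix a smooth non-increasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
\[
\mathcal Z=\Tr e^{H/\eta},\quad \rho=\frac{e^{H/\eta}}{\mathcal Z},\quad F=F_x(Y)=\chi\Big(\log\mathcal Z-\frac x\eta\Big),\quad \dot F=\chi'\Big(\log\mathcal Z-\frac x\eta\Big).
\]
Then
\begin{equation}\label{e:sandwich}
\mathbf 1\{\|Y\|\le x-\eta\log N\}\le F_x(Y)\le\mathbf 1\{\|Y\|\le x+\eta\}.
\end{equation}
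Write $\partial_e=\partial/\partial Y_e$.

\begin{lemma}\label{l:deriv}
Uniformly in $x$, and simultaneously for all neighbours of an admissible matrix, every derivative of $F$ of fixed positive order in at most four entries is $O_\prec(\omega)$. For $e=(t,s)$,
\begin{equation}\label{e:d4}
\partial_e^4F=\frac{24\dot F}\eta\Big(\frac{\rho_{tt}}{\theta^2}+\frac{\rho_{ss}}\theta\Big)+O_\prec(\phi\omega).
\end{equation}
If the cells $e$ and $f$ share no line, then $\partial_e^2\partial_f^2F\prec\phi\omega$.
\end{lemma}

\begin{proof}
Let $U=H(W)$, where $W$ has bounded entries and at most four of them are nonzero. Expanding the resolvent in Cauchy's formula and integrating by parts gives
\begin{align}
\frac\eta{k!}\partial_U^k\mathcal Z&=\frac1{2\pi\iu k}\oint e^{z/\eta}\Tr(R(z)U)^k\,dz\notag\\
&=\frac1k\sum_{j_1,\dots,j_k}\Tr\big(\mathbf w_{j_1}\mathbf w_{j_1}^*U\cdots\mathbf w_{j_k}\mathbf w_{j_k}^*U\big)\,[\lambda_{j_1},\dots,\lambda_{j_k}],\label{e:dd}
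\end{align}
where the bracket is the divided difference of $e^{z/\eta}$. It is symmetric, and by the Hermite--Genocchi formula it equals
\begin{equation}\label{e:hg}
e^{\lambda_{j_1}/\eta}\int_{u_r\ge0,\ u_2+\dots+u_k\le1/\eta}\ \prod_{r=2}^ke^{-u_r(\lambda_{j_1}-\lambda_{j_r})}\,du .
\end{equation}

Put $\ell=\eta\log^2T$ and $z=\lambda_1+\iu\ell$. Call $\lambda_j$ \emph{top} if $\lambda_j\ge\lambda_1-\ell$, \emph{near} if $\lambda_j\ge\lambda_1-2\ell$, and \emph{far} if it is not near. Since $D$ is real, the imaginary and real parts of $R_{ii}(z)$ in Lemma \ref{l:local} give
\[
\sum_j\frac{\ell\,\mathbf w_j(i)^2}{|z-\lambda_j|^2}\prec\phi,\qquad \sum_j\frac{(\lambda_1-\lambda_j)\mathbf w_j(i)^2}{|z-\lambda_j|^2}\prec1 .
\]
Write $c_j=\mathbf w_j(i)\mathbf w_j(i')$. For every top eigenvalue $\lambda$ it follows that
\begin{equation}\label{e:three}
\frac1\eta\sum_{\rm near}|c_j|\prec\phi,\qquad \sum_{\rm far}\frac{|c_j|}{\lambda-\lambda_j}\prec1,\qquad \sum_{\rm far}\frac{c_j}{\lambda-\lambda_j}=D_{ii'}+O_\prec(\phi).
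\end{equation}
For the last estimate, note that this sum differs from $R_{ii'}(z)$ by at most $C\sum_j\ell|c_j||z-\lambda_j|^{-2}$.

Tuples in \eqref{e:dd} with no top eigenvalue contribute at most $T^Ce^{-\log^2T}\mathcal Z$. Rotate each other tuple so that its largest eigenvalue comes first. The first projection then has entries $O_\prec(1/T)$. In \eqref{e:hg}, bound the integral in $u_r$ by $1/\eta$ if $\lambda_{j_r}$ is near, and by $1/(\lambda_{j_1}-\lambda_{j_r})$ if it is far. By \eqref{e:three}, tuples with a near eigenvalue in some position $r\ge2$ contribute $O_\prec(\mathcal Z\phi/T)$.

For the remaining tuples the integral is $\prod_{r\ge2}(\lambda_{j_1}-\lambda_{j_r})^{-1}$, up to a relative error $ke^{-(\log^2T)/k}$, and the $k$ rotations cancel the factor $1/k$. Therefore
\[
\frac{\partial_U^k\mathcal Z}{k!\,\mathcal Z}=\frac1\eta\Tr[\rho U(DU)^{k-1}]+O_\prec(\phi\omega).
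\]
The entries of $\rho$ are $O_\prec(1/T)$, so this is $O_\prec(\omega)$. Products of two or more such ratios are $O_\prec(\phi\omega)$. The chain rule now gives
\[
\frac1{k!}\partial_U^kF=\frac{\dot F}\eta\Tr[\rho U(DU)^{k-1}]+O_\prec(\phi\omega).
\]
Taking $U=U_e:=\partial_eH$ and $k=4$ gives \eqref{e:d4}. The other claims follow by polarisation, since $U_eDU_f=0$ when $e$ and $f$ share no line.
\end{proof}

By \eqref{e:dd} and \eqref{e:hg}, each derivative of $F$ is bounded everywhere by a power of $T$. Exceptional events therefore contribute $O(T^{-C})$ to the expectations below, for every $C$, and we omit them.

We first make the noise symmetric. The parity argument plays the role of the expansion in unmatched indices of \cite{SX}.

\begin{lemma}\label{l:sym}
Multiplying the entries of $Y$ by independent uniform signs changes $\Exp F$ by $O_\prec((TV+1)\phi\omega)$.
\end{lemma}

\begin{proof}
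Insert the signs one cell at a time. All intermediate matrices are admissible. At the cell $e=(t,s)$, expand to fourth order around $Y_e=0$. The first, second and fourth moments do not change. The change in $\Exp F$ is therefore at most
\[
C\,\Exp\big[b_e^{3/2}\,|\Exp[\Theta_e\mid\pi]|\big]+O_\prec(\omega\,\Exp b_e^{5/2}),\qquad \Theta_e=\partial_e^3F|_{Y_e=0}.
\]
Since $\sum_eb_e^2=SV+S/T$ and $b_e\le T^{-\eps}$, the second terms sum to $O_\prec((TV+1)T^{-\eps/2}\omega)$.

Changing the sign of a line does not change $F$. So $\Theta_e$ is odd in the remaining entries of row $t$, and also in those of column $s$. Given $\pi$, let $\mu$ and $\mu'$ be the laws of these two groups of entries, and let a bar denote reflection. Then $4\Exp[\Theta_e\mid\pi]$ is the integral of $\Theta_e$ against $(\mu-\bar\mu)\otimes(\mu'-\bar\mu')$, averaged over the other entries.

Telescope both differences cell by cell. A centred law and its reflection agree on polynomials of degree two. By Taylor's formula in two variables, the term for a cell $f$ of the row and a cell $f'$ of the column is controlled by $\partial_e^3\partial_f^3\partial_{f'}^3F$. It is thus $O_\prec(\omega b_f^{3/2}b_{f'}^{3/2})$.

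Let $\beta_i$ be the sum of $b_f^{3/2}$ over line $i$. The first terms then sum to $O_\prec(\omega\,\Exp[\max_s\beta_s\sum_t\beta_t^2])$. The line sums of $b$ are $O_\prec(1)$ by Lemma \ref{l:quoted}(a). Hence $\beta_s\prec T^{-\eps/2}$, and $\sum_t\beta_t^2\prec\sum_eb_e^2$ by Cauchy--Schwarz.
\end{proof}

Now let the noise $\zeta_e$ be i.i.d.\ and symmetric, so that the signs of the $a_e$ play no role. For $0\le r\le1$ put
\[
b_e(r)=\frac{1-r}T+ra_{\pi(e)}^2,\qquad Y_e(r)=\sqrt{b_e(r)}\,\zeta_e,\qquad \mathfrak s=\frac{\mu_4VE_+}{2\theta}.
\]
Every $Y(r)$ is admissible, and $Y(0)$ has i.i.d.\ entries.

\begin{lemma}\label{l:flow}
Uniformly in $x$ and $r$, we have $\frac d{dr}\Exp F_{x+r^2\mathfrak s}(Y(r))\prec(TV+1)\phi\omega$.
\end{lemma}

\begin{proof}
First keep the subscript of $F$ fixed. Let $\bar F(b)$ be the expectation of $F((\sqrt{b_e}\zeta_e)_e)$ over the noise, and write $\nabla_e=\partial/\partial b_e$. Put $m=TS$ and $d_{ef}=a_{\pi(e)}^2-a_{\pi(f)}^2$. Then
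\[
\frac{db_e}{dr}=\frac1m\sum_fd_{ef},\qquad \Exp d_{ef}^2=\frac{2SV}{m-1}\quad(e\ne f).
\]
Exchanging $\pi(e)$ and $\pi(f)$ preserves the law of $\pi$ and reverses the sign of $d_{ef}$. It turns $b=b(r)$ into $b^{ef}=b-rd_{ef}(\mathbf 1_e-\mathbf 1_f)$. Hence
\begin{align}
\frac d{dr}\Exp\bar F(b)&=\frac1{2m}\sum_{e\ne f}\Exp\big[d_{ef}\big(\nabla_e\bar F(b)-\nabla_e\bar F(b^{ef})\big)\big]\notag\\
&=\frac r{2m}\sum_{e\ne f}\int_0^1\Exp\big[d_{ef}^2\,(\nabla_e^2-\nabla_e\nabla_f)\bar F\big(ub+(1-u)b^{ef}\big)\big]\,du.\label{e:swap}
\end{align}
For a smooth $\varphi$ with bounded derivatives and $k\in\{0,2\}$, symmetry gives
\[
\frac d{db}\Exp[\zeta^k\varphi(\sqrt b\zeta)]=\frac12\int_0^1\Exp[\zeta^{k+2}\varphi''(u\sqrt b\zeta)]\,du .
\]
Applying this twice, we see that $\nabla_e^2\bar F$ is an average of $\frac1{12}\zeta_e^4\partial_e^4F(Y')$, and that $\nabla_e\nabla_f\bar F$ is an average of $\frac14\zeta_e^2\zeta_f^2\partial_e^2\partial_f^2F(Y')$. In \eqref{e:swap} the matrices $Y'$ are neighbours of $Y(r)$ that differ from it only at $e$ and $f$.

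Next we decouple the derivatives from their prefactors. Choose an independent uniform ordered pair $e'\ne f'$. By a fixed rule choose a permutation $\varrho$ of $\{e,f,e',f'\}$ with $\varrho(e')=e$ and $\varrho(f')=f$. Then $\hat\pi=\pi\circ\varrho$ is uniform and independent of $(e',f')$. It is therefore independent of $(\pi(e),\pi(f))=(\hat\pi(e'),\hat\pi(f'))$.

Build $\hat Y$ like $Y(r)$, but from $\hat\pi$ and with fresh noise at $e$ and $f$. It has the law of $Y(r)$ and is independent of $(d_{ef},\zeta_e,\zeta_f)$. The segment from $Y'$ to $\hat Y$ consists of neighbours of $Y(r)$. By the bound on fifth derivatives, replacing $Y'$ by $\hat Y$ changes a fourth derivative by $O_\prec(T^{-\eps/3}\omega)$. So \eqref{e:swap} equals
\[
\frac{rSV}{m(m-1)}\sum_{e\ne f}\Big(\frac{\mu_4}{12}\Exp\partial_e^4F-\frac14\Exp\partial_e^2\partial_f^2F\Big)+O_\prec((TV+1)\phi\omega),
\]
with all derivatives evaluated at $Y(r)$.

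Only a fraction $O(1/T)$ of the pairs share a line. By Lemma \ref{l:deriv} the mixed derivatives are absorbed in the error. The two diagonal blocks of $e^{H/\eta}$ have traces that differ by $T-S$, so $\sum_t\rho_{tt}$ and $\sum_s\rho_{ss}$ both equal $1/2+O(N/\mathcal Z)$. By \eqref{e:d4}, up to the same error, \eqref{e:swap} equals
\[
\frac{r\mu_4V}{12T}\cdot\frac{24\,\Exp\dot F}\eta\cdot\frac12\Big(\frac S{\theta^2}+\frac T\theta\Big)=\frac{2r\mathfrak s}\eta\,\Exp\dot F .
\]
Differentiating the subscript $x+r^2\mathfrak s$ contributes $-2r\mathfrak s\,\Exp\dot F/\eta$, which cancels this term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:array}]
Lemmas \ref{l:sym} and \ref{l:flow}, together with \eqref{e:scales}, give
\begin{equation}\label{e:compare}
\sup_x\big|\Exp F_{x+\mathfrak s}(Y)-\Exp F_x(Y(0))\big|\prec T^{-\eps/24}.
\end{equation}
By Lemma \ref{l:quoted}(e), $2E_+(\|Y(0)\|-E_+)/\gamma_T\to\mathrm{TW}$. Also $2E_+\mathfrak s/\gamma_T=\Delta$, and $\gamma_T^{-1}\eta\log N=o(T^{-\eps/25}(1+\Delta))$. By \eqref{e:sandwich} and the uniform continuity of $F_{\rm TW}$, the claimed bounds hold for $\tau'=2E_+(\|Y\|-E_+)/\gamma_T$, even with $\frac12T^{-\eps/25}$ in place of $T^{-\eps/25}$. In particular $\|Y\|-E_+=O_\Prob(T^{-\eps})$. Hence $\tau-\tau'=O_\Prob(T^{-\eps}(1+\Delta))$, and the theorem follows.
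\end{proof}

\section{Comparison of repeated shuffles and the Tracy--Widom law}\label{s:data}

In practice one holds the data fixed and shuffles them many times. Let $\hat k=(TS)^{-1}\sum_eX_e^4/\hat v^2$ be the sample kurtosis.

\begin{theorem}\label{t:quenched}
In Definition \ref{d:model}, let $\alpha\ge3$ and let $Z$ be symmetric. Then, in probability,
\[
\sup_x\bigg|\Prob\bigg(\frac{\lambda_{\max}[A]-E_+^2}{\gamma_T}-(1+\sqrt y)^{2/3}\frac{\hat k}{T^{1/3}}\le x\ \bigg|\ X\bigg)-F_{\rm TW}(x)\bigg|\to0 .
\]
\end{theorem}

\begin{proof}
Condition on all the $|X_e|$. The signs $\epsilon_e$ of the entries are independent and uniform; a zero entry is given an auxiliary sign. With high probability Theorem \ref{t:array} applies, with $a_e=|X_e|/\sqrt{T\hat v}$, noise $\epsilon_e$ and $\eps=1/4$. Here $V=(\hat k-1)/T$, and $\hat k=O_\Prob(T^{1/3})$ by Lemma \ref{l:shares} and Markov's inequality. By \eqref{e:sandwich} and \eqref{e:compare}, it is enough to show that the variance of $\Exp[F_x\mid\epsilon]$ tends to $0$ uniformly in $x$.

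For fixed $\pi$ expand $F_x=\sum_Ic_\pi(I)\prod_{e\in I}\epsilon_e$, where $I$ runs over sets of cells. The variance in question is $\sum_{I\ne\emptyset}(\Exp c_\pi(I))^2$. Since $F_x$ is invariant under changing the sign of a row, $c_\pi(I)=0$ unless $\pi^{-1}(I)$ meets every row in an even number of cells.

If $0<|I|<T$, this event has probability at most $1/T$. Indeed, condition on the number of cells of $\pi^{-1}(I)$ in each column. Take the first column where this number $k$ is positive, and condition also on the cells in all other columns. At most one of the $\binom Tk\ge T$ placements has the right parities. By Cauchy--Schwarz and Parseval, these sets contribute at most $1/T$.

Let $F_x^e$ be $F_x$ with $\epsilon_e$ reversed. By Lemma \ref{l:deriv}, the sets with $|I|\ge T$ contribute at most
\[
\frac1T\Exp\sum_I|I|c_\pi(I)^2=\frac1{4T}\sum_e\Exp(F_x-F_x^e)^2\prec\frac{\omega^2}T\sum_ea_e^2=O(\omega^2).\qedhere
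\]
\end{proof}

Under the cubic law with symmetric noise, repeated shuffles thus produce a histogram of Tracy--Widom shape, translated by an amount that depends on the data and does not vanish in the limit. Take Gaussian noise and Student(3) volatility of unit variance, for which $c_0=4/(3\pi)$. At the aspect ratio $y\approx53$ of the data in \cite{MM}, the limiting translation is about $3.9\sum_j\Gamma_j^{-4/3}$. Its first term alone has median above $6$, while $\mathrm{TW}$ has standard deviation about $1.27$. These numbers describe the limit of the model. We have not analysed market data, or the removal of the market mode that precedes shuffling in \cite{MM}.

\appendix
\section{Appendix}

\begin{lemma}\label{l:shares}
If $\alpha<2$, then $(p_j)\to(P_j)$ in distribution in $\ell^1$. If $\alpha=2$, then $(p_j\log T)\to(1/\Gamma_j)$ in finite-dimensional distributions, and $\sum_jp_j\mathbf 1\{p_j>\log^{-10}T\}\to0$ in probability. If $\alpha>2$, then $p_1=O_\Prob(T^{2/\alpha-1})$. Finally, $T^{2-4/\alpha}\sum_jp_j^2\to\Lambda_\alpha$ in distribution if $2<\alpha<4$, and $\sum_jp_j^2=O_\Prob(T^{-1}\log T)$ if $\alpha\ge4$.
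\end{lemma}

\begin{proof}
The ordered $|\sigma_j|/(c_0T)^{1/\alpha}$ converge to $\Gamma_j^{-1/\alpha}$, jointly with the sum of their $k$th powers for any $k>\alpha$ \cite{LWZ}. By the weak law of large numbers, $\sum_t|\sigma_t|^k$ is asymptotic to $T\Exp|\sigma_1|^k$ if $k<\alpha$, and to $c_0T\log T$ if $k=\alpha$. This gives everything except the truncated sum for $\alpha=2$. With high probability, that sum involves only $\sigma_t^2\in[T\log^{-10}T,\,T\log T]$. The total of these values has mean $O(T\log\log T)=o(T\log T)$.
\end{proof}

\begin{lemma}[Quoted results]\label{l:quoted}
\leavevmode
\begin{enumerate}
\item[(a)] \cite[Proposition 1.1]{Ch07}. If $c_{ij}\in[0,\beta]$, $\varrho$ is a uniform permutation and $\Xi=\sum_ic_{i\varrho(i)}$, then
\[
\Prob(|\Xi-\Exp\Xi|\ge x)\le2\exp\Big(-\frac{x^2}{\beta(4\Exp\Xi+2x)}\Big).
\]
\item[(b)] \cite{BvH}. Let the $T\times S$ matrix $W$ have independent centred Gaussian entries, whose variances are at most $\beta$ and sum to at most $v$ in each line. Then $\|W\|\le C(\sqrt v+\sqrt{\beta\log N})$ with probability at least $1-1/N$.
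\item[(c)] Let $W$ have independent centred entries bounded by $\beta\le1$, whose variances sum to at most $v$ in each line. Let $B$ be deterministic, $M$ positive definite and $x\ge\log N$. With probability at least $1-2Ne^{-x}$,
\[
\|B+W\|\le\lambda_1\big(H(B)+M^{-1}+\Exp[H(W)MH(W)]\big)+C_v\beta^{1/3}x .
\]
This is the sharp matrix concentration theorem of \cite[Section 2.3]{BrvH}, which builds on \cite{BBvH}, combined with Lehner's formula \cite{Le} for the top of the spectrum of the free model.
\item[(d)] \cite{KS}. If $Np$ is bounded, the adjacency matrix of $G(N,p)$ has norm $O(\sqrt{\log N/\log\log N})$ with high probability.
\item[(e)] \cite{Jo,DY}. If $W$ has i.i.d.\ real entries with a fixed law of mean $0$, variance $1$ and finite fourth moment, then $(\|W\|^2/T-E_+^2)/\gamma_T\to\mathrm{TW}$ in distribution.
\item[(f)] \cite{EKYY}. For independent centred $\zeta_j$ with uniformly bounded moments of each order, $\sum_jc_j\zeta_j\prec(\sum_j|c_j|^2)^{1/2}$ and $\sum_{j\ne k}c_{jk}\zeta_j\zeta_k\prec(\sum_{j\ne k}|c_{jk}|^2)^{1/2}$.
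\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:local}]
We use Schur's formula and the multiscale scheme of \cite{BKY}. First consider the admissible matrix itself. For a line $i$, the indices $j,j'$ run over the lines crossing it, and $b_{ij}$ is the variance in their common cell. Given $\pi$ and the noise outside line $i$, the variances in line $i$ are in uniform random order. Apply Lemma \ref{l:quoted}(a) first to their sum and then to this order. For coefficients $c_j\prec K$ determined by the entries outside line $i$, we get
\begin{equation}\label{e:avg}
\sum_jb_{ij}c_j=\frac1T\sum_jc_j+O_\prec(KT^{-\eps/2}).
\end{equation}

Fix a small $c>0$. Let $1/2\le\Re z\le E_++1$ and $T^{-1+c}\le\Im z\le1$, and put $\Psi=T^{-\eps/4}+(T\Im z)^{-1/2}$. Let $1\le K\le K_0:=T^{\min(c,\eps)/20}$, so that $K^4\Psi\le2/K_0$. Suppose that all entries of $R(z)$ are $O_\prec(K)$, and that the same holds after deleting any fixed number of lines. The following estimates then also hold for all these minors.

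For $k\ne i$ we have $R_{ik}=R_{ii}\sum_jH_{ij}R^{(i)}_{jk}$. Lemma \ref{l:quoted}(f), \eqref{e:avg} and Ward's identity $\sum_l|R_{lk}|^2=|\Im R_{kk}|/\Im z$ give
\[
R_{ik}\prec K\Big(\frac K{T\Im z}+K^2T^{-\eps/2}\Big)^{1/2}\le K^2\Psi .
\]
Use this bound for $R^{(i)}$ in Schur's formula. Since $\sum_j|R_{jj}-R^{(i)}_{jj}|=\sum_j|R_{ij}|^2/|R_{ii}|\le1/\Im z$, the same tools give
\[
\frac1{R_{ii}}=z-\sum_{j,j'}H_{ij}R^{(i)}_{jj'}H_{j'i}=z-\frac1T\sum_jR_{jj}+O_\prec(K^2\Psi).
\]
Put $u=T^{-1}\sum_tR_{tt}$, $v=T^{-1}\sum_sR_{ss}$ and $q=uv$. Comparing two parallel lines shows that $R_{tt}-u$ and $R_{ss}-v/\theta^2$ are $O_\prec(K^4\Psi)$. Multiplying by $R_{ii}$ and averaging gives
\[
zu=1+q+O_\prec(K^3\Psi),\qquad zv=\theta^2+q+O_\prec(K^3\Psi).
\]
The product of these two equations is
\begin{equation}\label{e:quad}
(q-\theta)^2=(z^2-E_+^2)q+O_\prec(K^4\Psi).
\end{equation}
So $q$ is bounded, then so are $u$ and $v$, and all entries of $R(z)$ are $O_\prec(1)$.

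By Ward's identity, $\Im z\cdot\max_{i,k}|R_{ik}(z)|$ is non-decreasing in $\Im z$. The bound $O_\prec(1)$ at $z$ therefore gives the hypothesis with $K=K_0$ when $\Im z$ is divided by at most $K_0$. Starting from $\Im z=1$, finitely many steps cover the whole domain. All the estimates above thus hold with $K=1$. A net argument makes them simultaneous in $z$. From \eqref{e:quad},
\begin{equation}\label{e:RD}
\max_{i,k}|R_{ik}(z)-D_{ik}|\prec(|z-E_+|+\Psi)^{1/2}.
\end{equation}

Next we locate $\lambda_1$. Condition on $\pi$, truncate the noise at an arbitrarily small power of $T$, and recentre it. This does not increase the variances, and it changes $Y$ by $O_\prec(T^{-1})$ in norm. Lemma \ref{l:quoted}(c) with $B=0$, $M=D$ and $x=\log^2T$, together with \eqref{e:avg}, gives $\lambda_1\le E_++O_\prec(T^{-\eps/6})$.

For the lower bound take $z=E_+-T^{-\eps/6}+\iu T^{-1/2}$. Outside an event of probability $O(T^{-C})$, \eqref{e:quad} gives $(q-\theta)^2=-(2+o(1))E_+\theta T^{-\eps/6}$. So $|\Im q|$ is of order $T^{-\eps/12}$. But $\lambda_1<E_+-2T^{-\eps/6}$ would imply $|\Im q|\le CT^{-1/2+\eps/3}$, which is smaller. Hence $|\lambda_1-E_+|\prec T^{-\eps/6}$.

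Passing to a neighbour changes $\lambda_1$ by $O(T^{-\eps/3})$. By the resolvent identity it changes each entry of $R(z)$ by $O_\prec(T^{-\eps/3})$, simultaneously for all neighbours. The first claim follows, and the third follows from \eqref{e:RD}. For the second, use $\mathbf w_j(i)^2\le T^{-1+c}|R_{ii}(\lambda_j+\iu T^{-1+c})|$ with $c$ arbitrarily small.
\end{proof}

\begin{thebibliography}{EKYY13}\small
\bibitem[ABP09]{ABP} A. Auffinger, G. Ben Arous, S. P\'ech\'e. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 45, 2009.
\bibitem[Ada11]{Ad} R. Adamczak. On the Marchenko--Pastur and circular laws for some classes of random matrices with dependent entries. \emph{Electron. J. Probab.} 16, 2011.
\bibitem[Bao19]{Bao} Z. Bao. Tracy--Widom limit for Spearman's rho. Preprint, 2019.
\bibitem[BBvH23]{BBvH} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
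\bibitem[BC12]{BC} F. Benaych-Georges, T. Cabanal-Duvillard. Marchenko--Pastur theorem and Bercovici--Pata bijections for heavy-tailed or localized vectors. \emph{ALEA} 9, 2012.
\bibitem[BDG09]{BDG} S. Belinschi, A. Dembo, A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. \emph{Comm. Math. Phys.} 289, 2009.
\bibitem[BKY17]{BKY} R. Bauerschmidt, A. Knowles, H.-T. Yau. Local semicircle law for random regular graphs. \emph{Comm. Pure Appl. Math.} 70, 2017.
\bibitem[BL10]{BL} C. Bordenave, M. Lelarge. Resolvent of large random graphs. \emph{Random Structures Algorithms} 37, 2010.
\bibitem[BN12]{BN} F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem[BvH16]{BvH} A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
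\bibitem[BvH24]{BrvH} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.
\bibitem[Cha06]{Ch06} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.
\bibitem[Cha07]{Ch07} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.
\bibitem[CL26]{CL} G. Chen, X. Lyu. Tracy--Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.
\bibitem[Dia23]{Di} S. Diaconu. More limiting distributions for eigenvalues of Wigner matrices. \emph{Ann. Probab.} 51, 2023.
\bibitem[Dob20]{Do} E. Dobriban. Permutation methods for factor analysis and PCA. \emph{Ann. Statist.} 48, 2020.
\bibitem[DY18]{DY} X. Ding, F. Yang. A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. \emph{Ann. Appl. Probab.} 28, 2018.
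\bibitem[EKYY13]{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau, J. Yin. The local semicircle law for a general class of random matrices. \emph{Electron. J. Probab.} 18, 2013.
\bibitem[GGPS03]{GGPS} X. Gabaix, P. Gopikrishnan, V. Plerou, H. E. Stanley. A theory of power-law distributions in financial market fluctuations. \emph{Nature} 423, 2003.
\bibitem[GN22]{GN} S. Ganguly, K. Nam. Large deviations for the largest eigenvalue of Gaussian networks with constant average degree. \emph{Probab. Theory Related Fields} 184, 2022.
\bibitem[Han24]{Han} Y. Han. Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.
\bibitem[HLS19]{HLS} J. Y. Hwang, J. O. Lee, K. Schnelli. Local law and Tracy--Widom limit for sparse sample covariance matrices. \emph{Ann. Appl. Probab.} 29, 2019. arXiv:1806.03186.
\bibitem[HY22]{HY} J. Huang, H.-T. Yau. Edge universality of sparse random matrices. arXiv:2206.06580.
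\bibitem[Joh01]{Jo} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 2001.
\bibitem[KS03]{KS} M. Krivelevich, B. Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.} 12, 2003.
\bibitem[Leh99]{Le} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
\bibitem[LS18]{LS} J. O. Lee, K. Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields} 171, 2018.
\bibitem[LWZ81]{LWZ} R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 1981.
\bibitem[MM24]{MM} A. Maltsev, S. Malysheva. Eigenvalue statistics of Elliptic Volatility Model with power-law tailed volatility. arXiv:2402.02133.
\bibitem[SX22]{SX} K. Schnelli, Y. Xu. Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices. \emph{Comm. Math. Phys.} 393, 2022.
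\end{thebibliography}
\end{document}
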